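# Time Inconsistency of Optimal Consensus: Performance Limits of Model Predictive Control and State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed-loop cost of optimal consensus control for heterogeneous linear agents with convex constraints. The cost is the accumulated quadratic deviation from the equilibrium on which the agents finally agree. Model predictive control (MPC) that re-optimizes this equilibrium at every step is shown to be arbitrarily far from optimal on suitable instances, at every horizon. Let $\gamma$ be a cost-controllability constant and $\beta$ a ratio of weights. When the optimization is exact and the predicted cost equals the infinite-horizon optimum, the worst-case suboptimality factor has order $\beta\gamma^2$. No time-invariant state feedback removes the loss. For equilibrium sets of bounded dimension, the best worst-case factor has order $\beta\gamma$. Even for two unconstrained single integrators in $\mathbb R^n$, suitable weights rule out any given factor below $n+1$. Finally, one stored vector per agent and a clock make MPC exactly optimal, provided that the terminal weights solve the Riccati equations, the equilibria lie uniformly inside the terminal sets, and the horizon is long enough.

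## I. Introduction

Agents that must reach agreement are usually free to choose where they agree. Optimal consensus control exploits this freedom by optimizing the common equilibrium together with the inputs. The idea appears in the negotiation scheme of [2] and in the receding-horizon schemes of [3], [4]. Bai, Liu, Wang and Duan [1] recently extended it to constrained heterogeneous agents. They require the equilibrium to be admissible for every agent, penalize deviations from the equilibrium inputs, and prove recursive feasibility and asymptotic consensus. Unknown dynamics are considered in [5].

These guarantees do not say whether the closed loop is optimal. For a prescribed equilibrium the answer is classical: under standard conditions the MPC cost approaches the infinite-horizon optimum, and it attains the optimum at a finite horizon when the terminal weight solves the Riccati equation [6], [7]. These arguments rest on Bellman's principle.

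That principle fails when the equilibrium is free. Moving the equilibrium changes the cost of everything the agents have already done, and a controller that sees only the current state ignores this change. This is time inconsistency in the sense of Strotz [10]. Its cost has been studied for present-biased planning on graphs [11].

The closest performance analysis is that of Köhler, Müller and Allgöwer [9], which builds on artificial references [8]. Their scheme stores the previous cooperative target and penalizes changes to it, and their performance bounds improve with the horizon. The present paper asks how much is lost without memory, and whether any memoryless controller can avoid the loss. The contributions are as follows.

1. Under the terminal conditions of [1] and cost controllability, the scheme of [1] with unit control period costs at most $4\beta\gamma^2$ times its initial prediction. Two scalar agents attain this order at every horizon, although each prediction is exactly optimal.

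2. No bound independent of the problem data holds for time-invariant state feedback, even if the feedback is centralized and discontinuous. Under the same assumptions, and for equilibrium sets of bounded dimension, the best possible order is $\beta\gamma$. Without constraints, a linear feedback achieves $15\beta\gamma$ in every dimension.

3. Adding each agent's past cost to its local objective guarantees a closed-loop cost no larger than the initial prediction. With Riccati terminal weights, interior equilibria and a long enough horizon, this scheme is exactly optimal after any past history.

**Notation:** $\|v\|_M^2=v^\top Mv$, and $\|v\|$ is the Euclidean norm. Stacked states and inputs are $x=\operatorname{col}\{x_1,\dots,x_N\}$ and $u=\operatorname{col}\{u_1,\dots,u_N\}$. The vector of ones is $\mathbf 1$.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

Consider the agents

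$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathcal X_i\subseteq\mathbb R^n,\quad u_i(t)\in\mathcal U_i\subseteq\mathbb R^m. \tag{1}$$

The sets are closed and convex, and $B_i$ has full column rank. Put $D_i=(B_i^\top B_i)^{-1}B_i^\top(I-A_i)$. Each agent has a closed convex set $\mathcal Z_i$ of admissible equilibria, that is, of points $z\in\mathcal X_i$ with $z=A_iz+B_iD_iz$ and $D_iz\in\mathcal U_i$. The set $\mathcal Z=\bigcap_i\mathcal Z_i$ is assumed nonempty, and $p$ denotes its affine dimension.

With $Q_i,R_i>0$, the stage cost of [1] is

$$\ell(x,u,z)=\sum_{i=1}^N\Big(\|x_i-z\|_{Q_i}^2+\|u_i-D_iz\|_{R_i}^2\Big).$$

**Problem 1 (Optimal consensus).** Among infinite trajectories of (1) from a given state, minimize

$$J=\inf_{z\in\mathcal Z}\ \sum_{t=0}^\infty\ell(x(t),u(t),z). \tag{2}$$

The infimum over trajectories from $x$ is denoted by $J^\star(x)$. The sum in (2) can be finite only if $z$ is the common limit of the states.

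Define

$$W_i=Q_i+D_i^\top R_iD_i,\qquad W=\sum_iW_i,\qquad |z|^2=\sum_i\|z\|_{Q_i}^2.$$

Let $\beta\ge1$ satisfy $\|z-z'\|_W^2\le\beta|z-z'|^2$ for all $z,z'\in\mathcal Z$. If the equilibria need no input, one can take $\beta=1$.

### B. MPC-based Problem Formulation

Fix a horizon $T\ge1$, weights $P_i>0$, and nonempty closed convex terminal sets $\mathcal X_{iT}\subseteq\mathcal X_i$. Let

$$V(x,z)=\min\Big\{\sum_{l=0}^{T-1}\ell(x(l),u(l),z)+\sum_i\|x_i(T)-z\|_{P_i}^2\Big\}, \tag{3}$$

where the minimum is over trajectories of (1) with $x(0)=x$ and $x_i(T)\in\mathcal X_{iT}$. The state $x$ is *feasible* if such a trajectory exists. The first optimal input is denoted by $\mu(x,z)$. Put

$$V(x)=\min_{z\in\mathcal Z}V(x,z),$$

and let $z^\star(x)$ be the minimizer. On a connected graph, with exact optimization and unit control period, the scheme of [1] is the *re-optimizing MPC*

$$u(t)=\mu\big(x(t),z^\star(x(t))\big). \tag{4}$$

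**Assumption 1** (Terminal conditions of [1]). There are gains $K_i$ with

$$(A_i+B_iK_i)^\top P_i(A_i+B_iK_i)-P_i+Q_i+K_i^\top R_iK_i\le0.$$

Moreover, for all $x_i\in\mathcal X_{iT}$ and $z\in\mathcal Z_i$, the input $D_iz+K_i(x_i-z)$ lies in $\mathcal U_i$ and keeps the state in $\mathcal X_{iT}$.

**Assumption 2** (Cost controllability, cf. [12]). There are $\bar v>0$ and $\gamma>1$ such that, on $\Omega=\{x:V(x)\le\bar v\}$,

$$V(x)\le\gamma\min_{z\in\mathcal Z}\sum_i\|x_i-z\|_{Q_i}^2 .$$

**Assumption 3** (Riccati design). Each $P_i$ is the stabilizing solution of the algebraic Riccati equation, and $K_i$ is its optimal gain. There is $r>0$ such that $\|x_i-z\|_{Q_i}\le r$ with $z\in\mathcal Z$ implies $x_i\in\mathcal X_{iT}$.

The problem is called *unconstrained* if all state, input and terminal sets are full spaces and $\mathcal Z$ is a linear subspace. The next lemma collects standard facts.

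**Lemma 1.** Let Assumption 1 hold. For feasible $x$ and $z\in\mathcal Z$:

(a) the successor $x^+$ under $u=\mu(x,z)$ is feasible, and $V(x^+,z)\le V(x,z)-\ell(x,u,z)$;

(b) $V(x,\cdot)-|\cdot|^2$ is convex and continuous, and $V(x,z)\ge V(x)+|z-z^\star(x)|^2$;

(c) $J^\star(x)\le V(x)$.

If Assumption 3 also holds, then:

(d) any trajectory from any $x$ with $C=\sum_t\ell(x(t),u(t),z)\le(T+1)r^2$ satisfies $V(x,z)\le C$, so $V(x)=J^\star(x)$ whenever $J^\star(x)<(T+1)r^2$;

(e) for every $\bar v$, Assumption 2 holds with $\gamma$ independent of $T$.

**Proof.** See Appendix I. ∎

**Remark 1.** The upper bounds below are stated relative to $V$. By (d), under Assumption 3 they are bounds relative to $J^\star$ on $\Omega$ once $T\ge\bar v/r^2$.

## III. Closed-loop Cost of the Re-optimizing MPC

The first theorem determines the order of the worst-case loss of (4).

**Theorem 1.**

(a) Let Assumptions 1 and 2 hold and $x(0)\in\Omega$. Then (4) satisfies

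$$J\le\Big(1+\sqrt{\beta\gamma(\gamma-1)}\Big)^2V(x(0))\le4\beta\gamma^2\,V(x(0)).$$

(b) For every $\beta>1$ and $\gamma\ge2$, there are two controllable scalar agents that satisfy Assumptions 1 and 2 with these constants and have $V=J^\star$ for every $T$. For every $T$ and every feasible initial state, (4) gives

$$J\ge\frac{\beta(\gamma-1)^4}{16\gamma^2}\,J^\star(x(0))\ge\frac{\beta\gamma^2}{256}\,J^\star(x(0)).$$

**Proof.** See Appendix II. ∎

Without constraints, the loss has an exact expression.

**Proposition 1.** Consider an unconstrained problem with Riccati terminal weights. Along (4), the equilibrium $z_t=z^\star(x(t))$ converges to some $z_\infty$, and

$$J-J^\star(x(0))=\sum_i\|z_0-z_\infty\|_{P_i}^2+\sum_{t=0}^\infty\|z_t-z_\infty\|_W^2 . \tag{5}$$

**Proof.** See Appendix II. ∎

**Remark 2.** In this setting, (4) is optimal exactly when re-optimization never changes the equilibrium. For scalar integrators $x_i^+=x_i+u_i$, the optimal agreement value is the mean of the initial states with weights $P_i$. The law (4) conserves $\sum_i(R_i+P_i)x_i$, so it reaches the mean with weights $R_i+P_i$. The two means coincide for all initial states only if all ratios $Q_i/R_i$ are equal.

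**Remark 3.** These results do not contradict the feasibility and consensus guarantees of [1]. They concern the infinite-horizon version of the cost optimized there. The edge-disagreement index reported in the simulations of [1] is a different quantity.

## IV. Performance Limits of State Feedback

One might try to repair (4) by changing its objective or terminal ingredients. Any such design that depends only on the current state is still a time-invariant feedback, so it is subject to the following limits.

### A. Lower Bounds

**Definition 1.** A trajectory is *$c$-consistent*, for $c\ge1$, if for every $t$ the index (2) of its tail from time $t$ is finite and at most $cJ^\star(x(t))$.

Suppose that a time-invariant feedback achieves $J\le cJ^\star<\infty$ on a forward-invariant set. Its trajectories there are $c$-consistent, because each tail is itself a closed-loop trajectory. It therefore suffices to exclude $c$-consistent trajectories.

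**Theorem 2.** In each of the following cases, there is an initial state with finite $J^\star$ from which no trajectory is $c$-consistent.

(a) Two unconstrained integrators $x_i^+=x_i+u_i$ in $\mathbb R^n$, with $\mathcal Z=\mathbb R^n$, for any $c<n+1$ and suitable weights depending on $n$ and $c$.

(b) Any number of identical unconstrained agents with $n=2$, $m=1$ and $Q_i=I$, where $A_i$ has eigenvalues $\varrho e^{\pm\mathrm i\theta}$, $0<\varrho<1$, and $\theta/\pi$ is irrational. Here $\mathcal Z$ is the line of equilibria, $c$ is arbitrary, and the common input weight $R$ is sufficiently large.

(c) For any $\beta>1$, $\gamma\ge2$ and $c<\beta\gamma/8$, two suitable agents with polytopic constraints and $p=1$. For every $T\ge\gamma/2$, these agents satisfy Assumptions 1 and 2 with the given constants, every admissible state lies in $\Omega$, and $V=J^\star$.

**Proof.** See Appendix III. ∎

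**Remark 4.** The agents in (c) contain an uncontrollable delay line whose length is proportional to $\gamma$, and their equilibria lie on the constraint boundary. Parts (a) and (b) show that an unbounded loss also occurs for controllable agents without constraints. In (b), the plant is fixed and only $R$ varies.

### B. Feedback Laws of Order $\beta\gamma$

State feedback can nevertheless improve on the worst case of (4) by a factor of order $\gamma$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If the problem is unconstrained, there is a linear time-invariant state feedback with $J\le15\beta\gamma\,V(x(0))$ for all $x(0)$.

(b) In general, there is a time-invariant state feedback that satisfies all constraints, keeps $\Omega$ invariant, and gives

$$J\le700(p+1)^6\beta\gamma\,V(x(0))\qquad\text{for all }x(0)\in\Omega .$$

**Proof.** See Appendix IV. ∎

**Corollary 1.** Fix $p_0\ge1$, and let $\beta>1$ and $\gamma\ge2$. Consider all instances with $p\le p_0$ that satisfy Assumptions 1 and 2 and have $V=J^\star$ on $\Omega$. The worst-case ratio $J/J^\star$ is $\Theta(\beta\gamma^2)$ for the re-optimizing MPC. It is $\Theta(\beta\gamma)$ for the best time-invariant state feedback, with constants depending only on $p_0$.

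**Proof.** Combine Theorem 1, Theorem 2(c) and Theorem 3(b). ∎

**Remark 5.** The law in (a) pushes the temporary target *away* from an anchor. The anchor is chosen as the unique equilibrium to which the agents nevertheless converge. The law in (b) confines the target to cells of shifted grids, a standard covering from dimension theory [13]. Both laws use the full state. The second may be discontinuous, and its dependence on $p$ is not claimed to be sharp.

## V. An Optimal MPC Scheme with Memory

The information missing from the state is the past cost as a function of the equilibrium:

$$S_t(z)=\sum_{s<t}\ell(x(s),u(s),z)=\sum_i\Big(t\|z\|_{W_i}^2-2g_i(t)^\top z\Big)+\text{const}.$$

Here $g_i(0)=0$ and

$$g_i(t+1)=g_i(t)+Q_ix_i(t)+D_i^\top R_iu_i(t). \tag{6}$$

Carrying this function forward is a state augmentation, analogous to the arrival cost in moving horizon estimation [14].

> **Algorithm 1 (MPC with past cost).** At each time $t$:
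>
> 1. Compute $z_t=\arg\min_{z\in\mathcal Z}\{S_t(z)+V(x(t),z)\}$.
> 2. Apply $u(t)=\mu(x(t),z_t)$.
> 3. Update each $g_i$ by (6).

Step 1 is the optimization problem of [1] with one local quadratic term added for each agent. It introduces no new coupling between agents.

**Theorem 4.** Let Assumption 1 hold. Let the states and inputs before some time $t_0\ge0$ be arbitrary, for instance because of disturbances, and let $x(t_0)$ be feasible. Apply Algorithm 1 to (1) from $t_0$ onward.

(a) All constraints hold from $t_0$ onward, and all states converge to one point of $\mathcal Z$. The index (2), including the past, satisfies

$$J\le\min_{z\in\mathcal Z}\{S_{t_0}(z)+V(x(t_0),z)\}.$$

In particular, $J\le V(x(0))$ when $t_0=0$.

(b) Let Assumption 3 also hold, and let $J^\circ$ be the infimum of (2) over all admissible continuations of the given past. If $(T+1)r^2>J^\circ$, then $J=J^\circ$.

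**Proof.** See Appendix V. ∎

**Remark 6.** For $t_0=0$, freezing the equilibrium at $z^\star(x(0))$ gives the same bound, by Lemma 1(a). Freezing also uses memory, but it cannot revise the equilibrium after a disturbance. Algorithm 1 does so without having to detect the disturbance.

## VI. Numerical Example

The agents of Theorem 1(b) are

$$x_1^+=u_1,\qquad x_2^+=x_2+u_2,$$

$$Q_1=1,\quad R_1=\beta-1,\quad Q_2=\frac1{\gamma(\gamma-1)},\quad R_2=1. \tag{7}$$

All state, input, terminal and equilibrium sets are $[-1,1]$, and the terminal weights solve the Riccati equations. Put $k=1/\gamma$. Substituting the trajectory computed in Appendix II into (5) gives, for (4),

$$\frac J{J^\star}=1+\frac{(1-k)^4}{k(2-k)^2}\left[\frac1{1-k}+\frac{\beta+k^2/(1-k)}{1-(1-k)^4}\right].$$

Table I evaluates this formula. The entries hold for every horizon and every initial state with $x_1\ne x_2$.

**Table I. Ratio $J/J^\star$ for the agents (7)**

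| Controller | $\gamma=2$ | $\gamma=10$ | $\gamma=100$ |
|---|---|---|---|
| MPC (4), $\beta=2$ | 1.26 | 13.6 | $1.26\times10^3$ |
| MPC (4), $\beta=10$ | 1.73 | 55.9 | $6.18\times10^3$ |
| Algorithm 1 | 1 | 1 | 1 |

In the optimal solution, agent 1 concedes a fraction $1/\gamma$ of the gap once. Under (4), it concedes that fraction of the remaining gap at every step, and ends up moving more than halfway.

## VII. Conclusion

Optimal consensus with a free equilibrium is time-inconsistent, and a longer horizon does not correct this. In the setting of Corollary 1, the worst-case suboptimality factor has order $\beta\gamma^2$ for the re-optimizing MPC and order $\beta\gamma$ for the best time-invariant state feedback. With the Riccati design and a long enough horizon, a local record of past costs reduces the factor to one. Whether a continuous feedback can attain order $\beta\gamma$ under constraints remains open.

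## Appendix I: Proof of Lemma 1

(a) Delete the first move of the optimal plan and append the terminal input of Assumption 1. The new plan is feasible, and its cost is at most $V(x,z)-\ell(x,u,z)$.

(b) The function $\sum_i\|x_i-z\|_{Q_i}^2-|z|^2$ is affine in $z$. All other terms in (3) are jointly convex in $z$ and the inputs. The feasible inputs form a convex set independent of $z$. Hence $V(x,\cdot)-|\cdot|^2$ is finite and convex on $\mathbb R^n$, and therefore continuous. The inequality follows from strong convexity and the optimality of $z^\star(x)$ on $\mathcal Z$.

(c) Keep $z=z^\star(x)$ fixed and sum the inequality in (a).

(d) For $e^+=A_ie+B_iv$, the Riccati equation gives

$$\|e\|_{Q_i}^2+\|v\|_{R_i}^2+\|e^+\|_{P_i}^2-\|e\|_{P_i}^2=\|v-K_ie\|_{R_i+B_i^\top P_iB_i}^2 . \tag{8}$$

Since $C\le(T+1)r^2$, some $t\le T$ has $\sum_i\|x_i(t)-z\|_{Q_i}^2\le r^2$. Thus $x_i(t)\in\mathcal X_{iT}$ for all $i$. By (8), the cost from $t$ onward is at least $\sum_i\|x_i(t)-z\|_{P_i}^2$.

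Follow the given trajectory until $t$, and use the terminal inputs afterwards. This plan is feasible for (3), and by (8) it costs at most $C$. The equality $V=J^\star$ follows by taking near-optimal trajectories and using (c).

(e) Choose $\gamma>1$ with $P_i\le\gamma Q_i$ for all $i$ and $\gamma\ge\bar v/r^2$. Let $d^2=\min_{z\in\mathcal Z}\sum_i\|x_i-z\|_{Q_i}^2$. If $d\le r$, the terminal inputs give $V(x)\le\gamma d^2$. Otherwise $V(x)\le\bar v\le\gamma d^2$ on $\Omega$. ∎

The following consequence of the triangle inequality in $\ell^2$ is used repeatedly. For any $z_t,z\in\mathcal Z$, with $\ell_t=\ell(x(t),u(t),z_t)$,

$$\sqrt J\le\Big(\sum_t\ell_t\Big)^{1/2}+\Big(\beta\sum_t|z_t-z|^2\Big)^{1/2}. \tag{9}$$

## Appendix II: Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1(a).** Write $V_t=V(x(t))$, $z_t=z^\star(x(t))$, $a_t=|z_{t+1}-z_t|$ and $\rho=1-1/\gamma$. Lemma 1(a) and (b) give

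$$V_{t+1}+a_t^2\le V(x(t+1),z_t)\le V_t-\ell_t .$$

Thus $\Omega$ is invariant and $\sum_t\ell_t\le V_0$. Assumption 2 gives $\ell_t\ge V_t/\gamma$, so $a_t^2\le\rho V_t-V_{t+1}$. Multiplying by $\rho^{-t-1}$ and summing yields

$$\sum_t\rho^{-t-1}a_t^2\le V_0.$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_{s\ge t}a_s\Big)^2\le V_0\sum_{s\ge t}\rho^{s+1}=\gamma\rho^{t+1}V_0 .$$

Hence $z_t$ converges to some $z_\infty\in\mathcal Z$, and $\sum_t|z_t-z_\infty|^2\le\gamma(\gamma-1)V_0$. Now apply (9).

**Proof of Theorem 1(b).** Take the agents (7) and put $k=1/\gamma$. The equilibrium maps are $D_1=1$ and $D_2=0$. The Riccati data are

$$P_1=1,\quad K_1=0,\qquad P_2=\frac1{\gamma-1},\quad K_2=-k.$$

For $x_i,z\in[-1,1]$, the inputs $z$ and $-k(x_2-z)$ lie in $[-1,1]$. So do the successors $z$ and $(1-k)x_2+kz$. Thus Assumption 1 holds and the unconstrained optimal plans are admissible. For every $T$,

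$$V(x,z)=(x_1-z)^2+P_2(x_2-z)^2 .$$

With $d=x_2-x_1$, this gives $z^\star=x_1+kd$ and $V=J^\star=kd^2$. Assumption 2 follows from $P_i\le\gamma Q_i$. Also $W=\beta+Q_2\le\beta(Q_1+Q_2)$, as required.

Under (4),

$$x_1^+=x_1+kd,\qquad x_2^+=x_2-k(1-k)d,\qquad d^+=(1-k)^2d .$$

Consequently $z_\infty-x_1(t)=d(t)/(2-k)$. Since $u_1(t)=x_1(t+1)$, the cost of agent 1 alone is at least

$$\beta\sum_{t\ge1}\frac{d(t)^2}{(2-k)^2}=\frac{\beta(1-k)^4d(0)^2}{(2-k)^2\big(1-(1-k)^4\big)}\ge\frac{\beta(1-k)^4}{16k}\,d(0)^2 .$$

Comparing with $J^\star=kd(0)^2$ and using $k\le1/2$ proves the claim. ∎

**Proof of Proposition 1.** Here $V(x,z)=\sum_i\|x_i-z\|_{P_i}^2$ and $V=J^\star$. The proof of Theorem 1(a) shows that $z_t\to z_\infty$ and that the cost relative to $z_\infty$ is finite. Sum (8) with $e=x_i-z_\infty$ and $v=u_i-D_iz_\infty$. Since $u_i=D_iz_t+K_i(x_i-z_t)$,

$$J=V(x(0),z_\infty)+\sum_{t,i}\|(D_i-K_i)(z_t-z_\infty)\|_{R_i+B_i^\top P_iB_i}^2 .$$

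Applying (8) at the equilibrium $e=z_t-z_\infty$, $v=D_ie$, shows that each summand equals $\|z_t-z_\infty\|_{W_i}^2$. Finally, $z_0$ minimizes the quadratic $V(x(0),\cdot)$ on the subspace $\mathcal Z$, so

$$V(x(0),z_\infty)=V(x(0))+\sum_i\|z_0-z_\infty\|_{P_i}^2.\qquad ∎$$

## Appendix III: Proof of Theorem 2

### A. Proof of Part (a)

Define

$$\sigma=c^{-1/2}-(n+1)^{-1/2}>0,\qquad\eta=\frac{\sigma}{2(n+1)},$$

$$\tau_{-1}=2,\qquad\tau_k=1+\frac{4\tau_{k-1}}{\eta^4}\quad(k=0,\dots,n).$$

For a target $z$, introduce the following error coordinates:

- $\varepsilon_1,\dots,\varepsilon_n$ are the components of $x_1-z$;
- $\varepsilon_0=\mathbf 1^\top(x_2-z)$;
- $\varphi\in\mathbb R^{n-1}$ consists of the first $n-1$ components of $\eta(x_2-z)$.

For each agent this is an invertible linear change of coordinates, and each coordinate is an integrator. Give $\varepsilon_k$ the state weight $1/\tau_k$ and the input weight $\tau_k-1$. Use $\tau_{-1}$ in the same way for the components of $\varphi$. This defines $Q_i,R_i>0$.

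Every scalar Riccati solution equals $1$. Hence the optimal cost for the target $z$ is $\|\varepsilon\|^2+\|\varphi\|^2$, where $\varepsilon=(\varepsilon_0,\dots,\varepsilon_n)$.

Start from $x_2(0)=0$ and $x_1(0)=(-1,0,\dots,0)^\top$. The target $z=0$ shows that $J^\star(x(0))\le1$. Suppose that a $c$-consistent trajectory exists. Measure errors from its limit, let $\ell_t$ be its stage cost, and put $G(t)=\sum_{s\ge t}\ell_s$. Then

$$\|\varepsilon(t)\|^2+\|\varphi(t)\|^2\le G(t)\le cJ^\star(x(t)).$$

Shifting the target by $\delta$ subtracts $(\mathbf 1^\top\delta,\delta)$ from $\varepsilon$. Choose $\delta$ by least squares. Then $\|\delta\|\le\|\varepsilon\|$, and the residual has norm $|\varepsilon_0-\sum_{k\ge1}\varepsilon_k|/\sqrt{n+1}$. Therefore, at all times,

$$\sqrt{G/c}\le\sqrt{J^\star}\le\frac1{\sqrt{n+1}}\sum_{k=0}^n|\varepsilon_k|+\|\varphi\|+\eta\sqrt G . \tag{10}$$

*Claim: $|\varepsilon_j(t)|\le\eta\sqrt{G(t)}$ for all $j$ and $t$.*

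Use downward induction on $j$, starting at $j=n$. In (10), apply the induction hypothesis for $k>j$ and the bound $|\varepsilon_j|\le\sqrt G$. This gives

$$\sum_{k<j}|\varepsilon_k|+\|\varphi\|\ge\big(\sigma-(n+1)\eta\big)\sqrt G=(n+1)\eta\sqrt G .$$

There are at most $n+1$ terms on the left, so one of them is at least $\eta\sqrt G$. Its state weight is at least $1/\tau_{j-1}$. Hence $\ell_t\ge aG(t)$ for all $t$, where $a=\eta^2/\tau_{j-1}$.

Since $\ell_t=G(t)-G(t+1)$, it follows that

$$\sqrt{\ell_t}\le\frac2{\sqrt a}\Big(\sqrt{G(t)}-\sqrt{G(t+1)}\Big).$$

The coordinate $\varepsilon_j$ tends to zero, and its increments have weight $\tau_j-1$. Thus

$$|\varepsilon_j(t)|\le\sum_{s\ge t}\sqrt{\frac{\ell_s}{\tau_j-1}}\le2\sqrt{\frac{G(t)}{a(\tau_j-1)}}=\eta\sqrt{G(t)},$$

which proves the claim.

At time zero, $\varepsilon_0-\sum_{k\ge1}\varepsilon_k=\mathbf 1^\top(x_2-x_1)=1$ and $G(0)\le c$. The claim gives

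$$1\le(n+1)\eta\sqrt c=\frac{\sigma\sqrt c}2<\frac12,$$

a contradiction. ∎

### B. Proof of Part (b)

Drop the agent index from $A$ and $D$, and put $C=\sum_t\|A^t\|^2$. The constant input $Dz$ shows that, for every $R$,

$$J^\star(x)\le C\min_{z\in\mathcal Z}\sum_i\|x_i-z\|^2 .$$

Start all agents at the same point $x^\circ\notin\mathcal Z$. Suppose that $c$-consistent trajectories exist for a sequence $R^{(k)}\to\infty$, and let $z^{(k)}$ be their limits.

Their costs are bounded. Along a subsequence, therefore, $z^{(k)}\to z\in\mathcal Z$ and $u_i^{(k)}(t)-Dz^{(k)}\to0$ for each $t$. The error of every agent at time $t$ then tends to $e(t)=A^t(x^\circ-z)\ne0$.

The cost of a tail is at least its first stage cost. Passing to the limit in the consistency inequality gives

$$\|e(t)\|^2\le cC\operatorname{dist}(e(t),\mathcal Z)^2\qquad\text{for all }t .$$

However, $A$ is similar to a multiple of an irrational rotation. The directions of $e(t)$ are therefore dense in the circle and come arbitrarily close to the line $\mathcal Z$. This is a contradiction. ∎

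### C. Proof of Part (c)

Let $L=\lfloor\gamma/2\rfloor\ge\gamma/4$. Both agents have state $(\xi,d_1,\dots,d_L)$ and dynamics

$$\xi^+=u+d_1,\qquad d_k^+=d_{k+1}\quad(k<L),\qquad d_L^+=0 .$$

The constraints are $u\in[0,1]$, $\xi\ge0$, $d\ge0$ and $\xi+\sum_kd_k\le1$. Choose

$$Q_i=\operatorname{diag}(1,L^{-1},\dots,L^{-1}),\qquad R_i=\beta-1,\qquad K_i=0,$$

$$\mathcal Z_i=\mathcal X_{iT}=[0,1]\times\{0\},\qquad P_i=Q_i+A_i^\top P_iA_i .$$

The equilibrium $(\zeta,0)$ has input $\zeta$. Thus the weight ratio is $\beta$, and Assumption 1 holds.

For $T\ge L$, every admissible trajectory meets the terminal constraint. On the terminal set, the terminal cost $(\xi-\zeta)^2$ is the exact optimal remaining cost. Hence $V=J^\star$.

To check Assumption 2, apply the constant input $\zeta=\min\{\xi_1(0),\xi_2(0)\}$ to both agents. It is admissible because

$$\xi^++\sum_kd_k^+=u+\sum_kd_k \tag{11}$$

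and $\sum_kd_k$ never increases. Each initial entry $d_k$ contributes $(k/L+1)d_k^2$ to the cost. Therefore

$$V(x)\le(\xi_1-\xi_2)^2+2\sum_{i,k}d_{ik}^2\le2L\Big[\tfrac12(\xi_1-\xi_2)^2+\tfrac1L\sum_{i,k}d_{ik}^2\Big].$$

The bracket is the minimum in Assumption 2, and $2L\le\gamma$. The first bound also gives $V\le5$, so $\bar v=5$ covers every admissible state.

Now start both agents with $d_L=1$ and all other entries zero. The bound above gives $J^\star\le4$. By (11), the constraints force $u(t)=0$ and $\xi(t)=0$ for $t<L$. At time $L$, both agents are at the equilibrium $(1,0)$, where $J^\star=0$.

A consistent trajectory must remain there. Relative to this limit, its first $L$ stages cost at least $2L\beta$. Hence $c\ge L\beta/2\ge\beta\gamma/8$. ∎

## Appendix IV: Proof of Theorem 3

### A. Proof of Part (a)

Without constraints, $V(x,z)$ is a positive definite quadratic form in $x-\mathbf 1\otimes z$, and $\mu$ and $z^\star$ are linear. By homogeneity, Assumption 2 holds everywhere. Define the quadratic form

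$$H(e)=\min_{y\in\mathcal Z}\Big\{V(e,y)-\tfrac12|y|^2\Big\}.$$

By Lemma 1(b), the minimizer $y(e)$ is unique and linear in $e$. Let $Fe$ be the successor of $e$ under the input $\mu(e,y(e))$, and put $q(e)=\ell(e,\mu(e,y(e)),y(e))$. Lemma 1(a) gives

$$H(Fe)\le H(e)-q(e). \tag{12}$$

The form $q$ is positive definite. Indeed, $q(e)=0$ implies $e=\mathbf 1\otimes y(e)$. The gradient of $V(e,\cdot)$ then vanishes at $y(e)$, so stationarity forces $y(e)=0$ and hence $e=0$.

Next apply the usual inertia argument. By (12), extended to complex vectors, $F$ has no eigenvalue on the unit circle. Iterating (12) forward shows that $H$ is positive definite on the stable subspace $E_s$. Iterating backward shows that $H$ is negative definite on the unstable subspace $E_u$.

By Lemma 1(b), $H\ge0$ on $\ker z^\star$, which has codimension $p$. Therefore $\dim E_u\le p$. Also $H(\mathbf 1\otimes z)\le-\frac12|z|^2$ for $z\in\mathcal Z$, so $E_s$ meets $\mathbf 1\otimes\mathcal Z$ only at zero. It follows that

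$$\mathbb R^{Nn}=E_s\oplus(\mathbf 1\otimes\mathcal Z).$$

Decompose $x=e+\mathbf 1\otimes\phi$ accordingly, and apply the linear feedback

$$u_i=D_i\phi+\mu_i(e,y(e)).$$

Then $\phi$ is constant and $e^+=Fe$. With $z_t=\phi+y(e(t))$, the stage cost is $\ell_t=q(e(t))$. By (12),

$$\sum_t\ell_t\le H(e(0))\le V(e(0))=V(x(0)).$$

It remains to bound $y=y(e)$ for $e\in E_s$. Put $y^\star=z^\star(e)$. From $0\le H(e)\le V(e)-\frac12|y^\star|^2$, one obtains $|y^\star|^2\le2V(e)$.

Write $V(e,y)=V(e)+M(y-y^\star)$, where the quadratic form $M$ satisfies $M\ge|\cdot|^2$ on $\mathcal Z$. Stationarity in the direction $y-y^\star$ gives

$$|y-y^\star|^2\le M(y-y^\star)\le\tfrac12|y|\,|y-y^\star| .$$

Thus $|y|\le2|y^\star|$, and $|y|^2\le8V(e)\le8\gamma q(e)$. Applying (9) with $z=\phi$ yields

$$J\le\big(1+\sqrt{8\beta\gamma}\big)^2V(x(0))\le15\beta\gamma V(x(0)).\qquad ∎$$

### B. Proof of Part (b)

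*Construction.* Choose affine coordinates $y_1,\dots,y_p$ on the affine hull of $\mathcal Z$ that are orthonormal for $|\cdot|$. For $j\ge0$, put $v_j=4^{-j}\bar v$ and $h_j=2\sqrt{v_j}$. For $a\in\{0,\dots,p\}$, let

$$C_{j,a}=\big\{z\in\mathcal Z:\ y_k(z)/h_j\notin(a,a+1)+(p+1)\mathbb Z\ \text{ for all }k\big\}.$$

Each coordinate excludes at most one value of $a$, so these $p+1$ sets cover $\mathcal Z$. Each is the intersection of $\mathcal Z$ with a union of closed cubes of side $ph_j$, at mutual distance at least $h_j$.

If $V(x)=0$, set $\zeta(x)=z^\star(x)$. For any other $x\in\Omega$, define its *level* $j$ by $v_{j+1}<V(x)\le v_j$, and let

$$\Sigma(x)=\{z\in\mathcal Z:V(x,z)\le v_j\}.$$

By Lemma 1(b), this set is nonempty, compact and convex, with diameter less than $h_j$. It therefore meets at most one cube of each $C_{j,a}$.

The *color* of $x$ is the least $a$ for which $\Sigma(x)\cap C_{j,a}\ne\emptyset$. Let $\zeta(x)$ be the unique minimizer of $V(x,\cdot)$ on this convex intersection. The feedback is $u=\mu(x,\zeta(x))$.

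*Phases.* Put $z_t=\zeta(x(t))$. Lemma 1(a) gives

$$V(x(t+1),z_t)\le V(x(t),z_t)-\ell_t . \tag{13}$$

Thus the constraints hold, $\Omega$ is invariant, and the level index never decreases. If the level is unchanged, then $z_t\in\Sigma(x(t+1))$, so the color cannot increase. If the color is also unchanged, then $z_{t+1}$ lies in the same cube as $z_t$, and

$$V(x(t+1),z_{t+1})\le V(x(t),z_t)-\ell_t .$$

Call a maximal interval of constant level and color a *phase*. Each level has at most $p+1$ phases. A phase of level $j$ has three properties:

- Its stage costs sum to at most $v_j$.
- It lasts at most $4\gamma$ steps, since $\ell_t\ge V(x(t))/\gamma>v_j/(4\gamma)$.
- Its targets lie in a set of diameter at most $p^{3/2}h_j$.

At the end of the phase, both the old and the new target satisfy $V(x(t+1),\cdot)\le v_j$, by (13) and the construction. By Lemma 1(b), they differ by at most $h_j$. If $V$ reaches zero, the state and target remain constant at zero cost.

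*Cost.* It follows that $z_t$ converges to some $z_\infty\in\mathcal Z$. At any time of level $j$,

$$|z_t-z_\infty|\le(p+1)(p^{3/2}+1)\sum_{k\ge j}h_k\le4(p+1)^{5/2}\sqrt{v_j}.$$

The numbers $v_j$, summed from the initial level onward, total at most $\frac{16}3V(x(0))$. Squaring (9) and using $(a+b)^2\le2a^2+2b^2$ gives

$$J\le\Big[2(p+1)+128(p+1)^6\beta\gamma\Big]\frac{16}3V(x(0))\le700(p+1)^6\beta\gamma V(x(0)).\qquad ∎$$

## Appendix V: Proof of Theorem 4

(a) Let $m_t=S_t(z_t)+V(x(t),z_t)$. Lemma 1(a) gives recursive feasibility and

$$m_{t+1}\le S_t(z_t)+\ell_t+V(x(t+1),z_t)\le m_t .$$

For $t\ge s\ge\max\{t_0,1\}$, this implies $S_s(z_t)\le S_t(z_t)\le m_{t_0}$. Comparing the two targets at each of the first $s$ stages gives

$$s\,|z_t-z_s|^2\le2S_s(z_t)+2S_s(z_s)\le4m_{t_0}.$$

Hence $z_t$ converges to some $z_\infty\in\mathcal Z$. Letting $t\to\infty$ with $s$ fixed gives $S_s(z_\infty)\le m_{t_0}$. Letting $s\to\infty$ then gives $J\le m_{t_0}$. In particular, $x_i(t)\to z_\infty$ for every $i$.

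(b) Take a continuation and a target $z$ whose total cost is at most $J^\circ+\epsilon\le(T+1)r^2$. Lemma 1(d), applied from time $t_0$, yields

$$m_{t_0}\le S_{t_0}(z)+V(x(t_0),z)\le J^\circ+\epsilon .$$

Letting $\epsilon\to0$ and using (a) gives $J\le J^\circ$. The reverse inequality holds because the closed loop is an admissible continuation. ∎
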